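\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\bfc{\mathbf{c}}
\def\bfd{\mathbf{d}}
\def\bfe{\mathbf{e}}
\def\bfu{\mathbf{u}}
\def\bfw{\mathbf{w}}
\def\bfx{\mathbf{x}}
\def\bfy{\mathbf{y}}
\def\bfz{\mathbf{z}}
\def\bfone{\mathbf{1}}
\def\bfal{\boldsymbol{\alpha}}

\title{A Direct Proof of Local Duality\\ for Sparse Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding an $\ell_0$ penalty to the dual of a support vector machine (SVM)
reduces the number of support vectors but destroys convexity. Zhang, Xiu and
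Qi showed that a local duality survives: each local solution of this sparse
SVM yields, by the usual linear representation, a local solution of the
0/1-loss SVM, and the smooth parts of the two objectives agree up to sign.
Their proof passes through auxiliary convex programs. We prove the theorem in
a few lines, by completing a square and summing one scalar inequality over the
samples. The argument also gives an explicit neighborhood of optimality and
quadratic growth in the normal vector. The same identity gives short proofs of
their two companion theorems, on the hinge-loss and ramp-loss SVMs.
\end{abstract}

\section{Introduction}

A support vector machine (SVM, \cite{CV,Vapnik}) is usually trained through
its dual problem. Given samples $\bfx_i\in\R^n$ with labels $y_i\in\{-1,1\}$,
one computes a dual solution $\bfal^*\in\R^m$ and takes
\begin{equation}\label{rep}
  \bfw^*=\sum_{i=1}^m\alpha_i^*y_i\bfx_i
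\end{equation}
as the normal vector of the classifier. Only the support vectors, the samples
with $\alpha_i^*\neq0$, enter this sum. A sparse SVM (SSVM) keeps their number
small by penalizing or constraining $\|\bfal\|_0$, see e.g.\ \cite{Zhou}. The
model is then nonconvex, and convex duality no longer says what \eqref{rep}
solves. For the penalized model, the main theorem of Zhang, Xiu and Qi
\cite[Theorem~3.4]{ZXQ} gives the answer: with a suitable bias, \eqref{rep}
solves the 0/1-loss SVM locally. The purpose of this paper is to give a
simpler proof of that theorem.

\subsection{Literature review and motivation}

One line of work shows that stationary points of counting problems are local
minimizers. Wang et al.\ \cite[Theorem~3.2]{Wang} proved this for proximal
stationary points of the 0/1-loss SVM. Kernel versions are in \cite{Liu,Lin},
and Feng and Wu \cite{FW} treated $\ell_0$ composite problems. A second line
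concerns duality. The stationary dual problem was introduced in
\cite{ZXQcomp} for strongly convex regularizers, a class that excludes the SVM
because of its free bias. The SVM was treated in \cite{ZXQ}. The
correspondence of local solutions was then extended in \cite{ZXQstruct} to
three-block models with convex terms, by way of the stationary points of both
problems.

The proof in \cite{ZXQ} reduces the problem to convex programs. A local dual
solution is identified with a global solution of a restricted hard-margin dual
problem. Its Karush--Kuhn--Tucker (KKT) system is rewritten as that of a
hard-margin SVM on the support vectors, and then as that of a hard-margin SVM
on a larger index set. Finally, a global solution of the last program is shown
to be a local solution of the 0/1-loss SVM. This step splits a neighborhood in
two: convex optimality handles the points feasible for that program, and the
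jump of the loss handles the others. The same splitting appears in
\cite[Proposition~5]{ZXQcomp} and \cite[Appendix~A.2.3]{Liu}.

The auxiliary programs and the splitting can both be avoided. The decrease of
the regularizer $\|\bfw\|^2/2$ is at most a sum with one linear term per
sample. Near the candidate solution, each term is at most the increase in the
loss of that same sample.

\subsection{Main contributions}

Our results are as follows.
\begin{itemize}
\item[(i)] We prove \cite[Theorem~3.4]{ZXQ} in full from one identity
(Lemma~\ref{lem-id}) and one scalar inequality, see Theorem~\ref{thm-main}.
The proof uses no auxiliary problem, no subdifferential calculus and no cited
result. It also yields a growth estimate on an explicit neighborhood.
\item[(ii)] We deduce from the same identity the companion results
\cite[Theorems~4.4 and~5.3]{ZXQ}, see Theorems~\ref{thm-hinge}
and~\ref{thm-ramp}. The first no longer needs the parametric minimization
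theorem \cite[Theorem~1.17]{RW} or the uniqueness criterion of \cite{BC}. The
second no longer needs a lifted penalty problem.
\end{itemize}

The three theorems are due to Zhang, Xiu and Qi, and our contribution is the
way they are proved. The two ingredients also have precedents. The identity is
the classical Lagrangian computation for the hard-margin SVM
\cite{CV,Vapnik}, written as a completed square. The scalar inequality is a
local subgradient inequality for the 0/1 loss, whose subdifferential is known
\cite{Lin,ZXQcomp}. Inequalities of this kind underlie Rockafellar's
variational convexity \cite{Rock}, for which the $\ell_0$-norm is a known
example \cite{KMP}.

Section~\ref{sec-models} states the models, and Section~\ref{sec-nice} proves
the main theorem. Sections~\ref{sec-hinge} and~\ref{sec-ramp} treat the hinge
and ramp losses. Section~\ref{sec-end} concludes.

\medskip\noindent\textbf{Notation:}
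We write $[m]:=\{1,\dots,m\}$, and $\sum_i$ runs over $[m]$. The norm
$\|\cdot\|$ is Euclidean, $\|\bfal\|_0$ is the number of nonzero entries of
$\bfal$, and $\bfal_T$ is its subvector on an index set $T$. The vector
$\bfone$ has all entries one, $\bfe_i$ is the $i$th unit vector, and
$\bfy:=(y_1,\dots,y_m)^\top$. Vector inequalities are componentwise, and
$t_+:=\max\{t,0\}$. A local solution is a local minimizer, not necessarily
strict.

\section{Three Classes of SVMs}\label{sec-models}

The primal variable is $\bfz=[\bfw;b]\in\R^{n+1}$, with normal vector $\bfw$
and bias $b$. All three losses are applied to the affine functions
\[
  u_i(\bfz):=1-y_i(\langle\bfw,\bfx_i\rangle+b),\qquad i\in[m].
\]
For a reference point $\bfz^*=[\bfw^*;b^*]$ and a dual vector $\bfal^*$, put
\[
  \I_+^*:=\{i\mid u_i(\bfz^*)>0\},\qquad
  \I_0^*:=\{i\mid u_i(\bfz^*)\le0\},\qquad
  T^*:=\{i\mid\alpha_i^*\neq0\}.
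\]

\subsection{SVM with 0/1 loss and its dual problem}

Let $\ell_{0/1}(t)$ be $1$ for $t>0$ and $0$ for $t\le0$. For $\lambda>0$, the
0/1-loss SVM is
\begin{equation}\label{P01}\tag{$P_{0/1}$}
  \min_{\bfz}\ F_{0/1}(\bfz):=\tfrac12\|\bfw\|^2
  +\lambda\sum_i\ell_{0/1}(u_i(\bfz)).
\end{equation}
For $\mu>0$, its dual in the sense of \cite{ZXQ} is the SSVM
\begin{equation}\label{D01}\tag{$D_{0/1}$}
  \min_{\bfal}\ G(\bfal)+\mu\|\bfal\|_0
  \quad\text{s.t.}\quad\langle\bfy,\bfal\rangle=0,\ \ \bfal\ge0,
\end{equation}
where $G(\bfal):=\frac12\|\sum_i\alpha_iy_i\bfx_i\|^2-\langle\bfone,\bfal\rangle$.
With $\bfw^*$ given by \eqref{rep}, we have
\begin{equation}\label{grad}
  G(\bfal^*)=\tfrac12\|\bfw^*\|^2-\langle\bfone,\bfal^*\rangle,\qquad
  \nabla_iG(\bfal^*)=y_i\langle\bfw^*,\bfx_i\rangle-1.
\end{equation}

\subsection{SVM with the hinge loss}

For a weight vector $\bfc\ge0$, the hinge-loss SVM is
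\begin{equation}\label{P1}\tag{$P_1$}
  \min_{\bfz}\ F_1(\bfz,\bfc):=\tfrac12\|\bfw\|^2+\sum_ic_i\,(u_i(\bfz))_+.
\end{equation}

\subsection{SVM with the ramp loss}

For $\rho,\gamma>0$, the ramp-loss SVM is
\begin{equation}\label{Pr}\tag{$P_r$}
  \min_{\bfz}\ F_r(\bfz):=\tfrac12\|\bfw\|^2+\rho\sum_i\ell_\gamma(u_i(\bfz)),
  \qquad
  \ell_\gamma(t):=\begin{cases}t_+,&t\le\gamma,\\ \theta,&t>\gamma.\end{cases}
\end{equation}
The continuous ramp has $\theta=\gamma$. This is the value used in
\cite[Lemma~5.1]{ZXQ}, while the definition displayed in
\cite[Section~2.4]{ZXQ} has $\theta=1$. Our proof works for any constant
$\theta$.

\section{Locally Nice Solutions}\label{sec-nice}

This section recalls the solution concept, proves the identity and deduces the
main theorem. It ends by checking that the multipliers in the theorem always
exist.

\begin{definition}[{\cite[Definition~3.1]{ZXQ}}]
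A pair $(\bfz^*,\bfal^*)$ is locally nice if $\bfz^*$ and $\bfal^*$ are local
solutions of \eqref{P01} and \eqref{D01} respectively, \eqref{rep} holds, and
$\|\bfw^*\|^2/2=-G(\bfal^*)$.
\end{definition}

\subsection{The basic identity}

We work with pairs $(\bfz^*,\bfal^*)$ that satisfy the complementarity
conditions
\begin{equation}\label{C}
  \bfal^*\ge0,\quad\langle\bfy,\bfal^*\rangle=0,\quad
  \bfw^*=\sum_i\alpha_i^*y_i\bfx_i,\quad
  \alpha_i^*u_i(\bfz^*)=0\ \ \text{for all }i\in[m].
\end{equation}
In particular, $\alpha_i^*=0$ for $i\in\I_+^*$.

\begin{lemma}\label{lem-id}
If \eqref{C} holds, then for every $\bfz=[\bfw;b]$,
\begin{equation}\label{id}
  \tfrac12\|\bfw\|^2+\sum_i\alpha_i^*u_i(\bfz)
  =\tfrac12\|\bfw^*\|^2+\tfrac12\|\bfw-\bfw^*\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Subtracting $\sum_i\alpha_i^*u_i(\bfz^*)=0$ gives
\[
  \sum_i\alpha_i^*u_i(\bfz)
  =\sum_i\alpha_i^*y_i\big(\langle\bfw^*-\bfw,\bfx_i\rangle+b^*-b\big)
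  =\langle\bfw^*-\bfw,\bfw^*\rangle.
\]
Add $\|\bfw\|^2/2$ and complete the square.
\end{proof}

\subsection{From a dual solution to a locally nice pair}

As in \cite{ZXQ}, the multipliers of a feasible point $\bfal^*$ of \eqref{D01}
are the pairs $(\bfu^*,b^*)\in\R^m\times\R$ with
\begin{equation}\label{KKT}
  \nabla G(\bfal^*)+\bfu^*+b^*\bfy=0,\qquad
  \bfu^*_{T^*}\le0,\qquad
  \langle\bfal^*_{T^*},\bfu^*_{T^*}\rangle=0.
\end{equation}
The other conditions listed there follow from feasibility and the definition
of $T^*$.

\begin{theorem}[{\cite[Theorem~3.4]{ZXQ}}]\label{thm-main}
Let $\bfal^*$ be a local solution of \eqref{D01}, let $(\bfu^*,b^*)$ satisfy
\eqref{KKT}, and define $\bfw^*$ by \eqref{rep}. Then
\begin{itemize}
\item[\rm(i)] $\bfz^*:=[\bfw^*;b^*]$ is a local solution of \eqref{P01};
\item[\rm(ii)] $\|\bfw^*\|^2/2=-G(\bfal^*)$.
\end{itemize}
Hence $(\bfz^*,\bfal^*)$ is locally nice.
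\end{theorem}

\begin{proof}
By \eqref{grad}, the first condition in \eqref{KKT} says $u_i^*=u_i(\bfz^*)$.
Since $\bfal^*\ge0$, the other two give $\alpha_i^*u_i^*=0$ for all $i$. So
\eqref{C} holds, and Lemma~\ref{lem-id} applies.

(i) The open set
\[
  U:=\{\bfz\mid u_i(\bfz)>0\text{ for }i\in\I_+^*,\ \
  \alpha_i^*u_i(\bfz)<\lambda\text{ for }i\in\I_0^*\}
\]
contains $\bfz^*$. For $\bfz\in U$ and every $i$,
\begin{equation}\label{scalar}
  \lambda\,\ell_{0/1}(u_i(\bfz))\ \ge\
  \lambda\,\ell_{0/1}(u_i(\bfz^*))+\alpha_i^*u_i(\bfz).
\end{equation}
Indeed, for $i\in\I_+^*$ both sides equal $\lambda$. For $i\in\I_0^*$ the
right side is $\alpha_i^*u_i(\bfz)$, which is below $\lambda$ and is positive
only if $u_i(\bfz)>0$. Sum \eqref{scalar} over $i$, add $\|\bfw\|^2/2$ and use
\eqref{id} to get
\begin{equation}\label{growth}
  F_{0/1}(\bfz)\ \ge\ F_{0/1}(\bfz^*)+\tfrac12\|\bfw-\bfw^*\|^2
  \qquad\text{for all }\bfz\in U.
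\end{equation}

(ii) At $\bfz=0$, \eqref{id} reads $\langle\bfone,\bfal^*\rangle=\|\bfw^*\|^2$.
So $G(\bfal^*)=-\|\bfw^*\|^2/2$ by \eqref{grad}.
\end{proof}

\begin{remark}
If $\bfal^*\ne0$, then $\bfz^*$ is the only minimizer of $F_{0/1}$ on $U$. To
see this, let $\bfz\in U$ satisfy $F_{0/1}(\bfz)=F_{0/1}(\bfz^*)$. Then
$\bfw=\bfw^*$, and \eqref{scalar} is an equality for every $i$. For $i\in T^*$,
equality forces $u_i(\bfz)=0=u_i(\bfz^*)$, so $b=b^*$.
\end{remark}

\subsection{Existence of the multipliers}

Theorem~\ref{thm-main} takes the multipliers as given. In \cite{ZXQ} their
existence comes from the KKT theorem for a restricted convex program. They can
also be written down directly.

\begin{proposition}
Every local solution $\bfal^*$ of \eqref{D01} has multipliers satisfying
\eqref{KKT}.
\end{proposition}

\begin{proof}
For $i,j\in T^*$, let $\bfd:=y_i\bfe_i-y_j\bfe_j$. For small $|t|$, the point
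$\bfal^*+t\bfd$ is feasible and has support $T^*$. Hence
$\langle\nabla G(\bfal^*),\bfd\rangle=0$. By \eqref{grad}, this means that
$y_i-\langle\bfw^*,\bfx_i\rangle$ has the same value for all $i\in T^*$. Let
$b^*$ be this value, or any number if $T^*=\emptyset$. Then
$u_i^*:=u_i([\bfw^*;b^*])$, $i\in[m]$, satisfies the first condition in
\eqref{KKT} and vanishes on $T^*$.
\end{proof}

\section{Implications to the Hinge-Loss SVM}\label{sec-hinge}

In this section $(\bfz^*,\bfal^*)$ is the pair in Theorem~\ref{thm-main}, so
\eqref{C} holds. We show that $\bfz^*$ is the limit of solutions of \eqref{P1}
for suitable weights. The assumption is that of \cite{ZXQ}.

\begin{assumption}\label{asm}
Both labels occur among the samples indexed by $\I_0^*$.
\end{assumption}

\begin{lemma}\label{lem-hinge}
Let $\bfc\ge\bfal^*$ and
$\kappa_i(\bfc):=\min\{\alpha_i^*,\,c_i-\alpha_i^*\}\ge0$. Every solution
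$\bfz$ of \eqref{P1} satisfies
\begin{equation}\label{err}
  \tfrac12\|\bfw-\bfw^*\|^2+\sum_i\kappa_i(\bfc)\,|u_i(\bfz)|
  \ \le\ \sum_{i\in\I_+^*}c_i\,u_i(\bfz^*).
\end{equation}
\end{lemma}

\begin{proof}
For all real $t$ we have $c_it_+\ge\alpha_i^*t+\kappa_i(\bfc)|t|$, as one
checks for each sign of $t$. Take $t=u_i(\bfz)$, sum over $i$ and use
\eqref{id} to get
\[
  F_1(\bfz,\bfc)\ \ge\ \tfrac12\|\bfw^*\|^2+\tfrac12\|\bfw-\bfw^*\|^2
  +\sum_i\kappa_i(\bfc)\,|u_i(\bfz)|.
\]
By optimality, the left side is at most
$F_1(\bfz^*,\bfc)=\frac12\|\bfw^*\|^2+\sum_{i\in\I_+^*}c_iu_i(\bfz^*)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~4.4]{ZXQ}}]\label{thm-hinge}
Suppose Assumption~\ref{asm} holds. Let $c_i^*>\alpha_i^*$ for $i\in\I_0^*$
and $c_i^*=\alpha_i^*=0$ for $i\in\I_+^*$. If positive weight vectors
$\bfc^\nu$ converge to $\bfc^*$, and $\bfz^\nu$ solves \eqref{P1} with
$\bfc=\bfc^\nu$, then $\bfz^\nu\to\bfz^*$.
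\end{theorem}

\begin{proof}
If $\bfal^*=0$, then $u_i(\bfz^*)=1-y_ib^*$, which cannot be nonpositive for
both labels. So there is $p\in T^*$, and $u_p(\bfz^*)=0$ by \eqref{C}.

For large $\nu$ we have $\bfc^\nu\ge\bfal^*$, so \eqref{err} applies. Its right
side tends to $0$, while $\kappa_p(\bfc^\nu)\to\kappa_p(\bfc^*)>0$. Hence
$\bfw^\nu\to\bfw^*$ and $u_p(\bfz^\nu)\to0$. It follows that
\[
  b^\nu=y_p\big(1-u_p(\bfz^\nu)\big)-\langle\bfw^\nu,\bfx_p\rangle
  \ \longrightarrow\ y_p-\langle\bfw^*,\bfx_p\rangle=b^*.\qedhere
\]
\end{proof}

\section{Implications to the Ramp-Loss SVM}\label{sec-ramp}

The last theorem of \cite{ZXQ} starts from a local solution $\bfz^*$ of
\eqref{P01} and a multiplier $\bfal^*$ of the hard-margin SVM on $\I_0^*$,
extended by zero. The KKT system assumed there is exactly \eqref{C}. The
statement below therefore contains that theorem, and it relaxes the strict
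lower bound on $\rho$ to a weak one. We use the convention
$\min\emptyset=+\infty$.

\begin{theorem}[{cf.\ \cite[Theorem~5.3]{ZXQ}}]\label{thm-ramp}
Let $(\bfz^*,\bfal^*)$ satisfy \eqref{C}. If $\rho\ge\max_i\alpha_i^*$ and
$0<\gamma<\min_{i\in\I_+^*}u_i(\bfz^*)$, then $\bfz^*$ is a local solution of
\eqref{Pr}.
\end{theorem}

\begin{proof}
The open set
\[
  V:=\{\bfz\mid u_i(\bfz)>\gamma\text{ for }i\in\I_+^*,\ \
  u_i(\bfz)<\gamma\text{ for }i\in\I_0^*\}
\]
contains $\bfz^*$. For $\bfz\in V$ and every $i$,
\[
  \rho\,\ell_\gamma(u_i(\bfz))\ \ge\
  \rho\,\ell_\gamma(u_i(\bfz^*))+\alpha_i^*u_i(\bfz).
\]
Indeed, for $i\in\I_+^*$ both sides equal $\rho\theta$. For $i\in\I_0^*$ the
inequality is $\rho t_+\ge\alpha_i^*t$ with $t=u_i(\bfz)$, which holds because
$0\le\alpha_i^*\le\rho$. Summing, adding $\|\bfw\|^2/2$ and using \eqref{id}
gives $F_r(\bfz)\ge F_r(\bfz^*)+\frac12\|\bfw-\bfw^*\|^2$ on $V$.
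\end{proof}

\section{Conclusions}\label{sec-end}

Local duality between the SSVM and the 0/1-loss SVM follows from identity
\eqref{id}. At $\bfz=0$, the identity gives the equality of the smooth terms.
Near $\bfz^*$, it gives local optimality as soon as the $i$th loss increases
by at least $\alpha_i^*u_i(\bfz)$. The 0/1 loss meets this requirement through
its jump, and the ramp loss through its slope. For the hinge loss, the same
comparison gives the error bound \eqref{err}. No step uses the finite
dimension of the sample space, so the proofs hold unchanged for samples in the
feature space of a kernel.

\end{document}
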